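\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\eps}{\varepsilon}
\title{Lower bounds for inverse factorization by\\ independent local subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Localized inverse factorization [arXiv:1812.04919] computes $S^{-1}=ZZ^*$ by solving independent subproblems and gluing their solutions along cuts. It uses a logarithmic number of levels, and its last gluing step couples the whole cut. We ask how few levels are possible if every task, gluing included, must be independent of the other tasks on its level and confined to a region of diameter $L$. In matrix terms, $Z$ is to be a product of block diagonal matrices with $\|I-Z^*SZ\|_2\le\eps$. We consider well-conditioned matrices with exponential decay on a $D$-dimensional lattice of side $N$, with a bounded number of indices per site.

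For first-level partitions that keep the indices of each site together, we show that the least number of levels allowing $L$ to be independent of $N$ is two for $D\le2$ and three for every $D\ge3$. In three dimensions we construct sparse matrices, arbitrarily close to the identity, for which two such levels require $L\ge N/3$ at an accuracy independent of $N$.

In two dimensions, and for large $N$, the worst-case optimal diameter for two levels is $\eps^{-1/2}$ up to logarithmic factors. This lower bound holds for arbitrary partitions. A third level reduces the diameter to $O(\log(1/\eps))$.
\end{abstract}

\section{Introduction}
Electronic structure calculations in a nonorthogonal basis commonly remove the overlap matrix $S$ by a congruence transformation. This requires an inverse factor, i.e.\ a matrix $Z$ whose factorization error
\begin{equation}
  \|I-Z^*SZ\|
\end{equation}
is small. All matrix norms in this article are spectral norms. For large systems one wants to assemble $Z$ from small pieces that can be handled in parallel.

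Recursive inverse factorization~\cite{RBHN} cuts the index set in two and computes inverse factors $Z_A$ and $Z_C$ of the two principal submatrices. Iterative refinement~\cite{Niklasson}, started from $Z_0=Z_A\oplus Z_C$, then converges to
\begin{equation}\label{eq:glue}
  Z=Z_0(I-\delta_0)^{-1/2},\qquad \delta_0=I-Z_0^*SZ_0 .
\end{equation}
Rubensson, Artemov, Kruchinina, and Rudberg~\cite{RAKR} gave a localized version of this gluing step. They showed that if $S$ is well conditioned and $S$ and $Z_0$ decay exponentially, the number of significant entries in the updates is at most proportional to the cut size. The subproblems need no communication, but the gluing remains one coupled computation along the entire cut. For $n$ indices there are about $\log_2n$ levels, which contribute one factor to the $\Theta(\log^3n)$ critical path found in~\cite{ARR}.

In one dimension the recursion is unnecessary. One can make all cuts at once, and the gluing then falls apart into small independent tasks, one per cut. In higher dimensions the cuts form a connected network. There is, however, freedom left to exploit: the shape of the cuts is arbitrary, and the factor of each subproblem is determined only up to a unitary matrix. In the present work we study how far this freedom allows the method of~\cite{RAKR} to be improved.

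Let each index $i$ be located at a \emph{site} $x_i\in\{0,\dots,N\}^D$, and let $d(i,j)=\|x_i-x_j\|_\infty$. A site represents an atom and may carry several indices. An \emph{$r$-level factor} is a product
\begin{equation}\label{eq:levels}
  Z=X_1X_2\cdots X_r
\end{equation}
of complex square matrices, each block diagonal with respect to its own partition of the index set. Its \emph{width} $L$ is the largest diameter of a set in any of these partitions. The sets of the first partition are called \emph{cells}. The factor is \emph{spatial} if no site is divided between cells, so that the first partition is a partition of space. By~\eqref{eq:glue}, the algorithm of~\cite{RAKR} produces a factor of the form~\eqref{eq:levels} with about $\log_2n$ levels and width $N$.

Table~\ref{tab} collects our results. They show that, among spatial factors of width independent of $N$, one level of subproblems and one level of gluing suffice in general exactly when $D\le2$. One further level suffices in every dimension.

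\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
Dimension & Levels & Lower bound & Upper bound\\ \hline
$D=2$ & $2$ & $\Omega(\eps^{-1/2})$ & $O(\eps^{-1/2}\log^{3/2}(1/\eps))$\\
$D\ge3$ & $2$ & $N/3$ (spatial factors) & $N$\\
$D\ge3$ & $3$ & $\Omega(\log(1/\eps))$ & $O(\eps^{-2}\log(1/\eps))$\\
$D\ge1$ & $D+1$ & $\Omega(\log(1/\eps))$ & $O(\log(1/\eps))$\\ \hline
\end{tabular}
\caption{Worst-case width needed for error $\eps$, for well-conditioned matrices with exponential decay, small $\eps$, and $N$ large in relation to $1/\eps$. All upper bounds are attained by spatial factors.}\label{tab}
\end{table}

In Section~\ref{sec:prelim} we fix the class of matrices and treat $D+1$ levels. Section~\ref{sec:sep} isolates the property of two-level factors behind our lower bounds. Two levels are considered in three dimensions in Section~\ref{sec:3d} and in two dimensions in Section~\ref{sec:2d}. The three-level factor is constructed in Section~\ref{sec:three}. Section~\ref{sec:concl} discusses related work and what remains open.

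\section{Multilevel inverse factors}\label{sec:prelim}
\subsection{Localized matrices}
We assume that every site carries at least one and at most $s$ indices. A Hermitian matrix $S$ is \emph{admissible} if its eigenvalues lie in $[1/c,c]$ and
\begin{equation}\label{eq:decay}
  |S_{ij}|\le ce^{-\alpha d(i,j)}\quad\text{for all } i,j .
\end{equation}
Implied constants, and decay rates denoted by $\alpha'$, depend only on $D$, $s$, $c$, and $\alpha>0$.

We use three standard facts. The norm of a matrix is at most its largest absolute row or column sum. Exponential decay is preserved by products, with new constants~\cite[Section~5]{RAKR}. Finally, if $S$ is admissible then $S^{-1/2}$ decays exponentially. This follows from the Cauchy integral formula and Jaffard's theorem that a bounded inverse of an exponentially decaying matrix decays exponentially~\cite{Jaffard}; see also~\cite{BBR}.

Given a partition, let $\bd(G)$ be the block diagonal part of $G$. If $G$ is admissible, so is $\bd(G)$, and
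\begin{equation}\label{eq:step}
  I-XGX=X(\bd(G)-G)X\quad\text{for}\quad X=\bd(G)^{-1/2}.
\end{equation}

If $Z$ has error at most $\eps<1$, then it is an exact inverse factor of $\tilde S=(ZZ^*)^{-1}$. Since $S^{1/2}\tilde S^{-1}S^{1/2}$ and $Z^*SZ$ have the same eigenvalues,
\begin{equation}\label{eq:backward}
  \|\tilde S-S\|\le\frac{\eps}{1-\eps}\|S\|,\qquad
  \|\tilde S^{-1}-S^{-1}\|\le\eps\|S^{-1}\| .
\end{equation}

In the upper bounds it is enough to obtain error $O(\eps)$ for all sufficiently small $\eps$. Two of them start as follows. Given cells, put $Z_0=\bd(S)^{-1/2}$ and $\delta_0=I-Z_0SZ_0$. Then $\delta_0$ decays exponentially, $\bd(\delta_0)=0$, and $I-\delta_0\succeq c^{-2}I$. Let $\delta$ be obtained from $\delta_0$ by removing the entries with $d(i,j)>w$. For a positive integer $w=O(\log(1/\eps))$ that does not depend on the cells,
\begin{equation}\label{eq:delta}
  \|\delta-\delta_0\|\le\eps,\qquad
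  \max_i\sum_j|\delta_{ij}|=O(1),\qquad
  I-\delta\succeq\tfrac12c^{-2}I .
\end{equation}
Moreover, $\delta$ couples only indices that lie in different cells and within distance $w$ of each other.

\subsection{Refinement on shifted grids}
For a positive integer $\ell$ and $k=0,\dots,D$, let $\Gamma_k$ be the set of points in $\mathbb R^D$ with at least one coordinate in $\frac12+4\ell(k+(D+1)\mathbb Z)$. Each grid $\Gamma_k$ cuts space into cubes of side $4(D+1)\ell$. A coordinate can be closer than $2\ell$ to only one of the $D+1$ progressions, so
\begin{equation}\label{eq:cover}
  \max_k\dist(x,\Gamma_k)\ge2\ell\quad\text{for all }x\in\mathbb R^D .
\end{equation}
The following result is an analogue of known decompositions of local time evolution~\cite{Osborne,HHKL} and serves as our point of comparison.

\begin{theorem}\label{thm:grids}
Let $S$ be admissible and $0<\eps\le1/2$. Then $S$ has a spatial $(D+1)$-level factor with error at most $\eps$ and width $O(\log(1/\eps))$.
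\end{theorem}
\begin{proof}
Say that $M$ is concentrated at $\Gamma$ if $|M_{ij}|=O(e^{-\alpha'(d(i,j)+\dist(x_i,\Gamma))})$. This property survives the removal of entries. By the triangle inequality it also survives multiplication on either side by an exponentially decaying matrix.

Put $G_0=S$, $X_{k+1}=\bd(G_k)^{-1/2}$, and $G_{k+1}=X_{k+1}G_kX_{k+1}$, where step $k$ uses the cubes of $\Gamma_k$. All $G_k$ are admissible, with new constants. The matrix $\bd(G_k)-G_k$ is concentrated at $\Gamma_k$, and it is obtained from $I-G_k$ by removing entries. By~\eqref{eq:step} and induction, $I-G_{k+1}$ is concentrated at each of $\Gamma_0,\dots,\Gamma_k$. Now~\eqref{eq:cover} gives $\|I-G_{D+1}\|=O(e^{-\alpha'\ell})$.
\end{proof}

Logarithmic width is necessary for any fixed number $r$ of levels. Let $S$ be tridiagonal along one lattice line, with diagonal entries $1$ and off-diagonal entries $1/4$, and equal to the identity elsewhere. The cofactor formula and Fischer's inequality give $|(S^{-1})_{0j}|\ge4^{-j}$ on this line. The entries of $ZZ^*$ vanish beyond distance $2rL$. By~\eqref{eq:backward}, either $2rL\ge N$ or $4^{-2rL-1}\le2\eps$. The same matrix rules out a single level of width less than $N$ for small $\eps$, since then $\|\tilde S-S\|\ge1/4$.

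\section{Separation in two-level factors}\label{sec:sep}
A two-level factor allows the system to be split exactly, near any prescribed place, without mixing the cells. We denote the coordinate vectors by $e_i$.

\begin{lemma}\label{lem:sep}
Let $S$ be Hermitian positive definite with condition number $\kappa$. Let $Z=X_1X_2$ have width $L$ and error at most $1/2$, and put $\tilde S=(ZZ^*)^{-1}$. For every set $U$ of indices there is an idempotent matrix $F$, block diagonal with respect to the cells, such that
\begin{equation}\label{eq:F}
  F^*\tilde S=\tilde SF,\qquad \|F\|\le\sqrt{3\kappa},
\end{equation}
and
\begin{equation}
  Fe_i=F^*e_i=\begin{cases} e_i & \text{if } i\in U,\\ 0&\text{if } d(i,U)>3L.\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
Let $U_1$ be the union of the cells that meet $U$, and $U_2$ the union of the second-level sets that meet $U_1$. Let $P$ be the coordinate projection onto $U_2$ and put $F=X_1PX_1^{-1}$. Since $P$ commutes with $X_2X_2^*$, the matrix
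\[
  \tilde SF=X_1^{-*}(X_2X_2^*)^{-1}PX_1^{-1}
\]
is Hermitian. Hence $\tilde S^{1/2}F\tilde S^{-1/2}$ is an orthogonal projection. The condition number of $\tilde S$ is at most $3\kappa$, which gives~\eqref{eq:F}. The block of $F$ is the identity on each cell in $U_1$ and zero on each cell disjoint from $U_2$. A cell that meets $U_2$ lies within distance $3L$ of $U$.
\end{proof}

If $E$ is the coordinate projection onto a union of cells, then $F$ and $F^*$ commute with $E$. We will choose a few such unions and show that their common boundary resists the splitting provided by $F$.

\section{Two levels in three dimensions}\label{sec:3d}
Triangulate $[0,N]^3$ by dividing each unit cube into six tetrahedra around its diagonal in direction $(1,1,1)$. The indices are the pairs $(\tau,a)$, where $\tau$ is a triangle and $a$ is a vertex of $\tau$. The index $(\tau,a)$ is located at $a$, so each site carries at most $36$ indices.

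Let $H_0$ have entry $1$ between any two distinct indices belonging to the same triangle. For every positively oriented ordering $(a_1,a_2,a_3,a_4)$ of the vertices of a tetrahedron, let $H_1$ have entry $1$ in
\begin{equation}\label{eq:H1}
  \text{row } (\{a_2,a_3,a_4\},a_2),\qquad \text{column } (\{a_1,a_2,a_3\},a_3).
\end{equation}
All other entries are zero. Reversing four vertices is an even permutation, so $H_1$ is symmetric. A triangle belongs to at most two tetrahedra, and each contributes one entry to each column of that triangle. Hence $\|H_0\|\le2$ and $\|H_1\|\le2$. Put
\begin{equation}\label{eq:S3}
  S=I+t(H_0+\eta H_1),\qquad \eta=\tfrac1{50},\qquad 0<t\le\tfrac1{2000}.
\end{equation}
This matrix is real, couples only neighboring sites, and has at most five nonzero entries per row. Its condition number is below $1.003$. For $D>3$ we place it in a three-dimensional slice and extend it by the identity, with one index on every other site.

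\begin{theorem}\label{thm:3d}
Let $D\ge3$, $N\ge1$, and let $S$ be given by~\eqref{eq:S3}. Every spatial two-level factor of $S$ with error at most $t/2000$ has width at least $N/3$.
\end{theorem}

The cells may have any shape and need not be connected. The second partition and the blocks of $X_1$ and $X_2$ are unrestricted.

The idea of the proof is that three regions must meet along a path from the bottom of the cube to the top, and that along such a path the couplings between the regions act as a shift. To describe this, consider any coloring of the sites by $1,2,3$, read modulo $3$. Let $E_k$ be the coordinate projection onto the indices of color $k$, and define
\begin{equation}
  \mathcal C(M)=\sum_kE_kME_{k+1},\qquad
  \mathcal T(M)=t^{-1}\mathcal C(M)-\sum_kE_kME_k .
\end{equation}
Each of the two sums over $k$ has norm at most $\|M\|$.

Let $\tau$ be a tricolored triangle, with vertices $a_1,a_2,a_3$ of colors $1,2,3$. A tetrahedron $\tau\cup\{a_4\}$ is \emph{ahead of} $\tau$ if $(a_1,a_2,a_3,a_4)$ is positively oriented, and \emph{behind} $\tau$ otherwise. A tetrahedron with a tricolored face has exactly two. It is ahead of one of them, $\tau$, and behind the other, $\tau'$, and we write $\tau\to\tau'$. We call $\tau$ an \emph{exit} if no tetrahedron is ahead of it, and an \emph{entrance} if none is behind it. Each tricolored boundary triangle is of exactly one of these kinds, and interior triangles are of neither. Let $u_\tau$ be the vector with entries $1/\sqrt3$ on the three indices of $\tau$ and zeros elsewhere.

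\begin{lemma}\label{lem:shift}
Let $\|\tilde S-S\|\le1.01\,t/2000$. If $x$ is orthogonal to $u_\tau$ for all exits $\tau$, and $\mathcal T(\tilde S)x$ is a linear combination of the vectors $u_\tau$ of the entrances, then $x=0$.
\end{lemma}
\begin{proof}
We have $\mathcal T(\tilde S)=A+\eta\,\mathcal C(H_1)+\Delta$, where $A=\mathcal C(H_0)-I$ and
\[
  \|\Delta\|\le2.04\,t+(1+t^{-1})\|\tilde S-S\|\le\eta/10 .
\]
Let $\Pi$ be the orthogonal projection onto the span of the $u_\tau$ with $\tau$ tricolored.

The matrix $\mathcal C(H_0)$ has one diagonal block per triangle. On a tricolored triangle this block is a cyclic permutation. The block of $A$ then has left and right null vector $u_\tau$, and its other singular values are $\sqrt3$. On a triangle with two colors the block of $\mathcal C(H_0)$ is nilpotent, of rank one and norm $\sqrt2$. The smallest singular value of the block of $A$ is then $(2-\sqrt3)^{1/2}>1/2$. Elsewhere $A=-I$. Thus
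\begin{equation}\label{eq:A}
  A\Pi=\Pi A=0,\qquad \|Ay\|\ge\tfrac12\|y\|\quad\text{if }\Pi y=0 .
\end{equation}

Suppose that both triangles in~\eqref{eq:H1} are tricolored. The entry is kept in $\mathcal C(H_1)$ exactly when the colors of $a_1,a_2,a_3$ are a cyclic shift of $1,2,3$. In that case $\{a_1,a_2,a_3\}\to\{a_2,a_3,a_4\}$, and each pair $\tau\to\tau'$ arises from exactly one such ordering. Therefore $\Sigma=3\Pi\,\mathcal C(H_1)\Pi$ satisfies $\Sigma u_\tau=u_{\tau'}$ if $\tau\to\tau'$, and $\Sigma u_\tau=0$ if $\tau$ is an exit. Also $\Sigma^*u_\tau=0$ if $\tau$ is an entrance.

Write $x'=\Pi x$ and $x''=x-x'$. From $(I-\Pi)\mathcal T(\tilde S)x=0$ and~\eqref{eq:A} we get $\|x''\|\le4.2\,\eta\|x\|=0.084\|x\|$. From $\Sigma^*\mathcal T(\tilde S)x=0$ and $\Sigma^*\Sigma x'=x'$ we get
\[
  \tfrac{\eta}{3}x'=-\eta\,\Sigma^*\mathcal C(H_1)x''-\Sigma^*\Delta x ,
\]
so $\|x'\|\le6\|x''\|+0.3\|x\|$. Together these give $\|x\|\le0.888\|x\|$.
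\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3d}]
Suppose that $3L<N$, and denote the first three coordinates by $\xi_1,\xi_2,\xi_3$. Give color $1$ to the cells that meet the face $\xi_1=0$, color $2$ to the remaining cells that meet $\xi_2=0$, and color $3$ to all others. Since the factor is spatial, this colors the sites.

No cell meets two opposite faces. Thus only color $1$ occurs on $\xi_1=0$, color $1$ is absent from $\xi_1=N$, color $3$ is absent from $\xi_2=0$, and color $2$ is absent from $\xi_2=N$. All entrances and exits therefore lie in the bottom $\xi_3=0$ or the top $\xi_3=N$. Let $n_{\rm in}$ and $n_{\rm out}$ be the numbers of entrances and exits in the bottom.

We apply the counting argument of Sperner's lemma. On the boundary of the bottom square, edges with colors $\{1,2\}$ occur only on the side $\xi_2=0$. This side starts with color $1$ and ends with color $2$, so their number is odd. A triangle has an odd number of such edges exactly when it is tricolored. Hence
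\begin{equation}\label{eq:odd}
  n_{\rm in}+n_{\rm out}\ \text{ is odd.}
\end{equation}

Take $F$ from Lemma~\ref{lem:sep}, with $U$ the set of indices in the bottom. By~\eqref{eq:F} we have $\mathcal T(\tilde S)F=F^*\mathcal T(\tilde S)$, so $\mathcal T(\tilde S)$ maps the range of $F$ into the range of $F^*$. Let $\mathcal V$ consist of the vectors in the range of $F$ that are orthogonal to $u_\tau$ for the bottom exits $\tau$. Then $\dim\mathcal V\ge\rank F-n_{\rm out}$. Vectors in $\mathcal V$ vanish on the top, so they are orthogonal to $u_\tau$ for all exits.

By~\eqref{eq:backward}, Lemma~\ref{lem:shift} applies. It shows that $\mathcal T(\tilde S)$ is injective on $\mathcal V$, and that $\mathcal T(\tilde S)\mathcal V$ meets the span of the $u_\tau$ of the bottom entrances only in zero. This span also lies in the range of $F^*$. Consequently
\[
  (\rank F-n_{\rm out})+n_{\rm in}\le\rank F^*=\rank F ,
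\]
i.e.\ $n_{\rm in}\le n_{\rm out}$. Interchanging the names of two colors interchanges entrances and exits, and the same argument gives $n_{\rm out}\le n_{\rm in}$. This contradicts~\eqref{eq:odd}.
\end{proof}

In~\cite{RAKR} it is suggested that the partition be chosen to make the initial factorization error $\|\delta_0\|$ small. After a change of basis on each site, this requirement by itself forces the cells to be spatial.

\begin{corollary}\label{cor}
Let $D\ge3$ and $0<\theta<1$. There are admissible matrices, with constants independent of $N$, such that every two-level factor with error at most $10^{-7}$ either has width at least $N/3$ or has cells for which $\|\delta_0\|\ge\theta$.
\end{corollary}
\begin{proof}
Take $S$ from~\eqref{eq:S3} with $t=1/2000$. Let $Y$ be block diagonal over the sites, with blocks $((1-\theta)I+\theta\mathbf 1\mathbf 1^*)^{1/2}$, where $\mathbf 1$ is the vector of ones. Put $S'=YSY$. If $Z$ is a spatial factor of $S'$, then $YZ$ is a spatial factor of $S$ with the same width and error, and Theorem~\ref{thm:3d} applies. Otherwise two indices $i,j$ of one site lie in different cells. The diagonal site blocks of $S$ are identity matrices, so $x=e_i-e_j$ satisfies $x^*S'x=(1-\theta)\,x^*\bd(S')x$. Hence $\|\delta_0\|\ge\theta$.
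\end{proof}

\section{Two levels in two dimensions}\label{sec:2d}
In the plane three regions need only meet at isolated points, and the obstruction of Section~\ref{sec:3d} disappears. The boundary between two regions can be split, but in general only gradually.

\subsection{Lower bound}
On $\mathbb Z^2$, with two indices per site, let $H$ be the convolution operator with symbol $(h_1\sigma_1+h_2\sigma_2+h_3\sigma_3)/|h|$, where $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices and
\begin{equation}
  h(k)=(\sin k_1,\ \sin k_2,\ 1-\cos k_1-\cos k_2).
\end{equation}
Since $|h|^2=1+2(1-\cos k_1)(1-\cos k_2)\ge1$, the symbol is analytic and $H$ decays exponentially. We have $H=H^*$ and $H^2=I$, and the projection $P=(I+H)/2$ has Chern number $\pm1$~\cite{QWZ}.

We use Kitaev's formula for this number~\cite[Appendix~C.3]{Kitaev}. If $E_1,E_2,E_3$ are the coordinate projections for a division of the plane into three sectors with a common apex, then
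\begin{equation}\label{eq:kitaev}
  12\pi\,\big|\tr(E_1PE_2PE_3P-E_1PE_3PE_2P)\big|=1,
\end{equation}
and the trace is unchanged when finitely many indices are moved between the sectors.

\begin{theorem}\label{thm:2dlower}
Let $S$ be the principal submatrix of $S_\infty=I+H/2$ on $\{0,\dots,N\}^2$. There is an absolute constant $\beta>0$ such that every two-level factor of $S$ with error at most $\eps\in(0,1/2]$, spatial or not, has a width $L$ satisfying
\[
  L+1\ge\beta\min(N,\eps^{-1/2}).
\]
\end{theorem}
\begin{proof}
Translate the box so that a central site is the origin, and denote the coordinates by $\xi_1,\xi_2$. Let $E$ be the coordinate projection onto the half-plane $\xi_1\le0$ together with all cells that meet it. Let $F_0$ be the coordinate projection onto $\xi_2\le0$. Take $F$ from Lemma~\ref{lem:sep}, with $U$ the indices of the box that have $\xi_2\le0$, and extend it by $F_0$ outside the box. Put
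\[
  T=EHE,\qquad K=EH(I-E)HE=E-T^2 .
\]

We first evaluate a trace. Since $F-F_0$ has finite rank and $T$ commutes with $K$, we have $\tr(T[F-F_0,K])=0$. With $E_1=EF_0$, $E_2=E(I-F_0)$, and $E_3=I-E$,
\[
  [F_0,K]=E_1HE_3HE_2-E_2HE_3HE_1 .
\]
This operator has absolutely summable entries. The three projections differ from sectors in finitely many indices, so~\eqref{eq:kitaev} gives $|\tr(T[F,K])|=2/(3\pi)$. As $\|T\|\le1$,
\begin{equation}\label{eq:trace}
  \sum_i\|[F,K]e_i\|\ge\frac2{3\pi}.
\end{equation}

Next we bound the distant terms. Let $\rho=\|x_i\|_\infty\ge8(L+1)$. If $|\xi_1|=\rho$ at $x_i$, then $e_i$ and $Fe_i$ are supported at distance at least $\rho/2$ from the strip $0\le\xi_1\le L$ in which $E$ changes. Hence $Ke_i$ and $KFe_i$ have norm $O(e^{-\alpha'\rho})$. If $|\xi_2|=\rho$, then $F$ acts as a scalar $f\in\{0,1\}$ on all indices within distance $\rho/2$ of $i$. Hence $[F,K]e_i=(F-fI)Ke_i$ has norm $O(e^{-\alpha'\rho})$. There is therefore an absolute constant $C_1$ such that the terms with $\|x_i\|_\infty>C_1(L+1)$ contribute at most $1/(3\pi)$ to~\eqref{eq:trace}.

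For the remaining terms we may assume $L+1\le\beta N$ with $(C_1+1)\beta\le1/4$, since otherwise there is nothing to prove. Then $e_i$ and $Fe_i$ are supported within distance $N/4$ of the origin. For a matrix $M$ on the box or on the whole lattice, let
\[
  \mathcal K(M)=-3EM^{-1}(I-E)ME .
\]
By~\eqref{eq:F}, $F$ commutes with $\mathcal K(\tilde S)$. By~\eqref{eq:backward}, $\|\mathcal K(\tilde S)-\mathcal K(S)\|=O(\eps)$. Since $S_\infty^{-1}=\frac43(I-H/2)$, we have $\mathcal K(S_\infty)=K$.

To compare $\mathcal K(S)$ with $K$, let $R$ be the coordinate projection onto the box, and let $v$ be a unit vector supported within distance $N/4$ of the origin. With $u=(I-E)S_\infty Ev$,
\[
  S^{-1}Ru-RS_\infty^{-1}u=S^{-1}RS_\infty(I-R)S_\infty^{-1}u .
\]
Exponential decay gives $\|(I-R)S_\infty^{-1}u\|=O(e^{-\alpha'N})$, and so $\|(\mathcal K(S)-K)v\|=O(e^{-\alpha'N})$.

Each remaining term is thus $O(\eps+e^{-\alpha'N})$, and~\eqref{eq:trace} yields
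\[
  1\le C_2(L+1)^2(\eps+e^{-\alpha'N})
\]
with an absolute constant $C_2$. For small enough $\beta$ we have $C_2\beta^2N^2e^{-\alpha'N}\le1/2$ for all $N$. Then $(L+1)^2\ge1/(2C_2\eps)$, which proves the theorem after a further decrease of $\beta$.
\end{proof}

\subsection{Upper bound}
\begin{theorem}\label{thm:2dupper}
Let $D=2$, let $S$ be admissible, and let $0<\eps\le1/2$. Then $S$ has a spatial two-level factor with error at most $\eps$ and width $O(\eps^{-1/2}\log^{3/2}(1/\eps))$. The blocks of $X_1$ are exact inverse factors of the principal submatrices of $S$ on the cells.
\end{theorem}

Convergence of the gluing does not depend on which inverse factors of the subproblems are used~\cite[Theorem~2]{RAKR}. Here we choose them so that the gluing decouples.

We rely on the optimal form of Lin's theorem~\cite{Lin}, due to Kachkovskiy and Safarov~\cite[(1.3)]{KS}. There is an absolute constant $C_0$ such that, for any Hermitian matrices $A_1,A_2$, there are commuting Hermitian matrices $A_1',A_2'$ with
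\begin{equation}\label{eq:lin}
  \|A_1-A_1'\|+\|A_2-A_2'\|\le C_0\|[A_1,A_2]\|^{1/2}.
\end{equation}
The connection between such statements and the splitting of a banded Hermitian matrix goes back to Davidson~\cite{Davidson}. We need a rectangular version with almost linear error.

\begin{lemma}\label{lem:split}
Let $B$ be a rectangular matrix and $f,g$ Hermitian matrices, all of norm at most $1$, with $\|gB-Bf\|\le\mu$ and $0<\mu\le1/2$. Then there are orthogonal projections $P,Q$ such that
\[
  \|PB-BQ\|=O(\mu\log(1/\mu)),
\]
$Qv=v$ whenever $fv=v$, and $Qv=0$ whenever $fv=-v$. The implied constant is absolute.
\end{lemma}
\begin{proof}
Put $\nu=\mu\log(1/\mu)$, $M=(B^*B)^{1/2}$, and $A=\left[\begin{smallmatrix}0&B\\B^*&0\end{smallmatrix}\right]$. Then $\|[A,g\oplus f]\|\le\mu$, and hence $\|[\cos kA,g\oplus f]\|\le\min(k\mu,2)$. The cosine coefficients of $|x|$ on $[-\pi,\pi]$ are $O(k^{-2})$, and $M$ is a diagonal block of $|A|$. Summing the series gives $\|[M,f]\|\le C_3\nu$ with an absolute constant $C_3$.

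Apply~\eqref{eq:lin} to $M$ and $\theta f$, where $\theta=10^4C_0^2C_3\nu$. This gives commuting Hermitian $M',f'$ with $\|M-M'\|\le\theta/100$ and $\|f-f'\|\le1/100$. Let $J=\operatorname{sign}(f')$, with $\operatorname{sign}(0)=1$, and put
\[
  G=f+(I-f^2)J(I-f^2).
\]
Since $J$ commutes with $M'$, we have $\|[J,M]\|=O(\nu)$ and therefore $\|[G,M]\|=O(\nu)$. Replacing $f$ by $f'$ changes $G$ by less than $0.1$ and gives a matrix whose eigenvalues have moduli of the form $|x|+(1-x^2)^2\ge1/2$. So $G$ has no eigenvalue in $[-0.4,0.4]$.

Let $Q$ be the positive spectral projection of $G$. If $fv=\pm v$, then $Gv=\pm v$, which gives the stated values of $Qv$. The matrix $X=QM(I-Q)$ satisfies $GX-XG=Q[G,M](I-Q)$. This is a Sylvester equation between the positive and negative parts of $G$, so $\|[Q,M]\|=\|X\|\le\|[G,M]\|/0.8=O(\nu)$.

Let $B=VM$ be the polar decomposition and put $P_0=VQV^*$. Then $0\preceq P_0\preceq I$, and $W=P_0B-BQ=V[Q,M]$ has norm $O(\nu)$. Let $P$ be the spectral projection of $P_0$ for $[1/2,1]$. The identities
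\[
  P_0PB(I-Q)=PW(I-Q),\qquad (I-P_0)(I-P)BQ=-(I-P)WQ
\]
show that $PB(I-Q)$ and $(I-P)BQ$ have norm at most $2\|W\|$. Their difference is $PB-BQ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2dupper}]
We use long, folded cuts. Let $w$ be as in~\eqref{eq:delta} and put
\[
  m=\big\lceil(\eps^{-1}\log(1/\eps))^{1/2}\big\rceil,\qquad a=100wm .
\]
Start with the square grid with corners in $(\frac12,\frac12)+a\mathbb Z^2$. Replace the middle fifth of each side by $m$ rectangular teeth of height $a/5$ and width $10w$, each followed by a gap of width $10w$. The teeth point upward on horizontal sides and to the right on vertical sides. The resulting curves meet only at the corners and have length $\lambda=100wm+40wm^2$. Their union $\Gamma$ divides the index set into spatial cells of diameter at most $2a$. Define $Z_0$ and $\delta$ for these cells.

For each index $i$ within distance $w$ of $\Gamma$, choose a nearest point $y_i\in\Gamma$. If $\delta_{ij}\ne0$, then both $y_i$ and $y_j$ are defined and they are at most $3w$ apart. Since $\Gamma$ is a union of edges of a square grid with spacing $10w$, they are joined in $\Gamma$ by a path of length at most $6w<\lambda/20$.

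Give the corners the signs $\pm1$ in a checkerboard pattern. On each curve, let $f$ equal the sign of the nearer end on the first and last thirds, and let it be linear in arc length on the middle third. With $f_i=f(y_i)$,
\begin{equation}\label{eq:flip}
  |f_i-f_j|\le36w/\lambda<m^{-2}\quad\text{whenever }\delta_{ij}\ne0 .
\end{equation}

Consider a curve $e$, parametrized by arc length, and the two cells that it separates. Let $I_e$ consist of the indices $i$ of the first cell for which $y_i$ lies on $e$ with parameter in $[\lambda/5,4\lambda/5]$. Define $J_e$ in the same way for the second cell and the interval $[\lambda/10,9\lambda/10]$. All these sets are disjoint. Let $B_e$ be the submatrix of $\delta$ with rows $I_e$ and columns $J_e$, and let $\delta'$ be what remains of $\delta$ when all blocks $B_e$ and $B_e^*$ are removed.

An index in $I_e$ is coupled only to $J_e$, and an index $j\in J_e$ with $|f_j|<1$ is coupled only to $I_e$. Hence $\delta'$ involves only indices outside the sets $I_e$ that have $|f_i|=1$. Two indices coupled by $\delta'$ have the same nearest corner along $\Gamma$.

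By~\eqref{eq:delta} and~\eqref{eq:flip}, Lemma~\ref{lem:split} applies to a fixed multiple of $B_e$, with $\mu=O(m^{-2})$ and with the diagonal matrices given by the $f_i$ on $I_e$ and $J_e$. It yields projections with $\|P_eB_e-B_eQ_e\|=O(\eps)$. Let $U$ be a unitary matrix whose columns are eigenvectors of $P_e$ on each $I_e$, eigenvectors of $Q_e$ on each $J_e$, and coordinate vectors elsewhere. By the lemma we may take $Ue_j=e_j$ for all $j\in J_e$ with $|f_j|=1$. Then $U$ is block diagonal with respect to the cells and $U^*\delta'U=\delta'$. Put $X_1=Z_0U$.

The second partition has one set per corner. An index in $I_e\cup J_e$ is assigned to the positive end of $e$ if its column of $U$ has eigenvalue $1$, and to the negative end otherwise. Every other index within distance $w$ of $\Gamma$ is assigned to its nearest corner along $\Gamma$. The two rules agree for $j\in J_e$ with $|f_j|=1$. The remaining indices form singletons. All sets have diameter $O(a)$.

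With respect to this partition $\delta'$ is block diagonal. The part of $U^*\delta U$ outside the diagonal blocks represents the maps $P_eB_e(I-Q_e)$, $(I-P_e)B_eQ_e$, and their adjoints. Different curves involve disjoint indices, so this part has norm $O(\eps)$. Thus $G=X_1^*SX_1=I-U^*\delta_0U$ satisfies $\|G-\bd(G)\|=O(\eps)$ and $G\succeq c^{-2}I$. By~\eqref{eq:step}, the choice $X_2=\bd(G)^{-1/2}$ gives error $O(\eps)$.
\end{proof}

\section{Three levels in any dimension}\label{sec:three}
Theorems~\ref{thm:grids} and~\ref{thm:3d} might suggest that the number of levels must keep growing with the dimension. It does not.

\begin{theorem}\label{thm:three}
Let $D\ge1$, let $S$ be admissible, and let $0<\eps\le1/2$. Then $S$ has a spatial three-level factor with error at most $\eps$ and width $O(\eps^{-2}\log(1/\eps))$.
\end{theorem}

The matrix $\delta$ vanishes in the interior of the cells. We use the interior indices to store damped copies of pieces of $\delta$. The second level then exchanges the original and the copies gradually, in such a way that only bounded pieces remain.

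Let $\ell=\lceil w/\eps^2\rceil$. Call a function $\phi$ from the indices to $[0,1]$ \emph{slow} if $|\phi(i)-\phi(j)|\le d(i,j)/\ell$. Maxima and minima of slow functions are slow. Let $\delta[\phi]$ be the matrix with entries $\phi(i)\delta_{ij}\phi(j)$. Regarding $\phi$ as a diagonal matrix, we obtain from~\eqref{eq:delta}
\begin{equation}\label{eq:pos}
  I-\delta[\phi]=I-\phi^2+\phi(I-\delta)\phi\succeq\tfrac12c^{-2}I .
\end{equation}

\begin{lemma}\label{lem:sort}
Let $\phi$ and $\psi$ be slow. On two copies of the index set there is an orthogonal matrix $V$, mixing only the two copies of each index, such that
\[
  \big\|V^*(\delta[\phi]\oplus\delta[\psi])V-\delta[\max(\phi,\psi)]\oplus\delta[\min(\phi,\psi)]\big\|=O(\eps).
\]
\end{lemma}
\begin{proof}
On the two copies of $i$, let $V_i$ be the rotation by the angle
\[
  \frac\pi2\min\Big(1,\max\Big(0,\frac{\psi(i)-\phi(i)}{\eps}\Big)\Big).
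\]
Let $\Phi_i=\diag(\phi(i),\psi(i))$, and let $\Phi_i'$ have the same diagonal entries in decreasing order. If the angle is $0$ or $\pi/2$, then $\Phi_iV_i=V_i\Phi_i'$. Otherwise both diagonal matrices are within $\eps/2$ of the same multiple of the identity. The direct sums over $i$ therefore satisfy $\|\Phi V-V\Phi'\|\le\eps$.

If $\delta_{ij}\ne0$, then $\|V_i^*V_j-I\|\le\pi w/(\eps\ell)\le\pi\eps$. The row sum bound in~\eqref{eq:delta} gives $\|V^*(\delta\oplus\delta)V-\delta\oplus\delta\|=O(\eps)$. It follows that $V^*\Phi(\delta\oplus\delta)\Phi V$ is within $O(\eps)$ of $\Phi'(\delta\oplus\delta)\Phi'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Let $b$ be a sufficiently large constant multiple of $\ell$. If $N<b$, a single cell with $X_1=S^{-1/2}$ suffices. Otherwise take as cells a product partition into boxes with between $b$ and $2b$ sites along each side. Let $\Lambda$ be the set of indices within distance $w$ of another cell. We regard $\delta$ as a matrix on $\Lambda$.

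With the grids of Section~\ref{sec:prelim}, define the slow functions
\begin{align*}
  \phi_k(i)&=\min\big(1,\max(0,\dist(x_i,\Gamma_k)/\ell-1)\big), & k&=0,\dots,D,\\
  \psi_k&=\min\big(\phi_k,\max(\phi_0,\dots,\phi_{k-1})\big), & k&=1,\dots,D.
\end{align*}
Both $\phi_k$ and $\psi_k$ vanish within distance $w$ of $\Gamma_k$. Hence $\delta[\phi_k]$ and $\delta[\psi_k]$ are block diagonal with respect to the cubes of $\Gamma_k$. By~\eqref{eq:cover}, $\max_k\phi_k=1$.

Take copies $0,\dots,D$ of $\Lambda$ and apply Lemma~\ref{lem:sort} to the pairs of copies $(0,1),\dots,(0,D)$ in turn. This gives an orthogonal matrix $V$, mixing only the copies of each index, such that
\begin{equation}\label{eq:absorb}
  \Big\|V^*\Big(\bigoplus_{k=0}^D\delta[\phi_k]\Big)V-\delta\oplus\bigoplus_{k=1}^D\delta[\psi_k]\Big\|=O(\eps).
\end{equation}

We now place these copies inside the given index set. Copy $0$ is $\Lambda$ itself. For each $k\ge1$ and each cube of $\Gamma_k$ that meets $\Lambda$, choose one cell meeting the cube. Represent copy $k$ of the indices of $\Lambda$ in this cube by indices of the chosen cell that lie outside $\Lambda$. A cell receives requests only from the at most $3^D$ cells around it, and thus $O(wb^{D-1})$ requests in total. It has at least $(b-2w)^D$ indices outside $\Lambda$. Since $b/w$ is large, all representatives can be taken distinct.

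Define
\[
  Y=I\oplus\bigoplus_{k=1}^D(I-\delta[\psi_k])^{1/2},\qquad
  X_2=V^*,\qquad
  X_3=\bigoplus_{k=0}^D(I-\delta[\phi_k])^{-1/2},
\]
each extended by the identity on unused indices, and put $X_1=Z_0Y$. These matrices have norm $O(1)$ by~\eqref{eq:delta} and~\eqref{eq:pos}. Each block of $Y$ lies in one cell, so $X_1$ is block diagonal with respect to the cells. The blocks of $X_2$ and $X_3$ have diameter $O(b)$.

Up to $O(\eps)$, the matrix $I-X_1^*SX_1$ equals $\delta\oplus\bigoplus_{k\ge1}\delta[\psi_k]$, extended by zero. By~\eqref{eq:absorb}, the congruence with $X_2$ turns it into $\bigoplus_{k\ge0}\delta[\phi_k]$, again up to $O(\eps)$. The congruence with $X_3$ then leaves an error $O(\eps)$.
\end{proof}

\section{Concluding remarks}\label{sec:concl}
Products of block diagonal matrices have been studied in other settings. Strang showed that a banded matrix with a banded inverse is a product of block diagonal matrices whose number does not depend on the matrix size~\cite{Strang}. Osborne~\cite{Osborne} and Haah, Hastings, Kothari, and Low~\cite{HHKL} approximated local time evolution by layers of small blocks, with a number of layers that in~\cite{HHKL} grows with the dimension. In those works the matrix to be factored is prescribed. An inverse factor is determined only up to a unitary matrix, and our lower bounds cover every choice of it.

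Several ideas in our proofs come from operator theory. The last step in the proof of Theorem~\ref{thm:3d} is a finite version of the fact that the unilateral shift is not quasidiagonal~\cite{Halmos}. Related indices obstruct localized Wannier functions, see Hastings and Loring~\cite{HL}. The matrix~\eqref{eq:S3} is close to the identity and has a localized inverse square root, so here the index is created by the partition. The rotation in Lemma~\ref{lem:sort} is a form of Berg's gradual exchange~\cite{Berg}. Auxiliary direct summands are used in a similar spirit by Davidson~\cite{Davidson} and Voiculescu~\cite{Voiculescu}.

Our lower bounds concern factors of the form~\eqref{eq:levels}. They do not apply to methods based on overlapping subproblems or on global sparse matrix products. Theorem~\ref{thm:2dupper} is an existence result: we have not studied the cost of finding its unitary matrices, which may be complex even when $S$ is real.

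Two questions remain open. Theorem~\ref{thm:3d} assumes spatial cells. Corollary~\ref{cor} shows that dividing sites can force a large initial error, but we have not proved that such partitions are unable to give bounded width. Also, for three levels and $D\ge3$ we do not know whether the optimal width is logarithmic or polynomial in $1/\eps$.

\end{document}
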